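# HIDDEN STEEPNESS: SHARP LIMITS ON SCORE TAMING WHEN ONE DIRECTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score taming aims to protect the Metropolis-adjusted Langevin algorithm (MALA) from large gradients while retaining its $d^{-1/3}$ scaling. We determine how far this is possible when the steep direction is unknown. Our targets are standard Gaussian except along one hidden direction. There the potential is regular and strongly convex, and its curvature grows as the power $2\beta$ of its slope, with $0<\beta<1$. We consider reversible samplers whose proposed increment depends on the state only through the score. Over all tamers and step sizes, the best spectral gap guaranteed for every orientation is $\Theta(d^{-\beta})$, and a radial cap attains it. The rate $d^{-1/3}$ is therefore lost beyond quartic growth. In that range, TamedMALA and the Barker proposal with variance of order $d^{-1/3}$ have gap at most $\exp(-cd^{2/3})$ for some orientation. Randomization removes most of the loss, but not all of it: over arbitrary score-dependent increment laws, the best guarantee is

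$$\Theta(1/\log\log d).$$

## 1 INTRODUCTION

On regular product targets, MALA can use proposal variance of order $d^{-1/3}$ (Roberts & Rosenthal, 1998). On steep targets it can also reject almost every proposal from certain states (Roberts & Tweedie, 1996). TamedMALA (Anonymous, 2027) addresses this by replacing each score coordinate $g_i$ with $g_i/\sqrt{1+\delta g_i^2/c^2}$. Its authors prove that the variance exponent survives, and they show experimentally that the chain recovers when one coordinate has a very large score.

In those experiments the steep direction is a coordinate axis, so the large score is visible in a single entry. After a rotation, a score of size $\sqrt d$ can contribute only $O(1)$ to each entry, and it then resembles an ordinary score in equilibrium. This raises a question: *can any way of processing the score be both fast and robust when the steep direction is unknown?*

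We answer it for targets with one steep direction $u$ in a Gaussian background. The sampler may be designed with full knowledge of the target except for $u$. It must be reversible, and its proposed increment may use only the current score. Under Assumption 4.1, with steepness exponent $\beta\in(0,1)$,

$$\boxed{\ \sup_{\text{tamers}}\ \inf_u\operatorname{Gap}\asymp d^{-\beta},\qquad\sup_{\text{all score-driven samplers}}\ \inf_u\operatorname{Gap}\asymp\frac1{\log\log d}.\ }$$

There are three contributions. First, we prove a tradeoff for every tamer and for the Barker proposal. Once the orientation-averaged squared jump exceeds a constant times $d^{1-\beta}$, the gap for some orientation is exponentially small in that squared jump. A version holds for rotations of the planar singular target used to test TamedMALA. Second, we construct a radial tamer with gap of the optimal order. Third, we prove that every score-driven sampler loses a factor of order $\log\log d$, and we match this with a doubly exponential ladder of step sizes.

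## 2 RELATED WORK AND POSITIONING

**Taming and robust proposals.** Radial truncation is due to Roberts & Tweedie (1996), and Brosse et al. (2019) analyze smooth taming. Livingstone & Zanella (2022) prove robustness of the Barker proposal when the scale of one coordinate degenerates. Its dependence on the basis is examined numerically by Vogrinc et al. (2023) and motivates the coordinate-free variants of Vu et al. (2026). Power (2026) proves uniform acceptance bounds for random-walk Metropolis on a much larger class of steep targets. As in that work, we bound curvature by a function of the gradient, following Li et al. (2023).

**Lower bounds and random step sizes.** Chewi et al. (2021) and Lee et al. (2021) prove lower bounds for specific Metropolized algorithms on targets with bounded Hessian. Grazzi et al. (2026) show that random step sizes improve robustness to tuning. The closest result is that of Qin (2026), who separates fixed-step from random-step MALA on smooth strongly log-concave targets, using different step sizes for different sets. Our bounds optimize over the whole dependence of the proposal on the score and match up to constants. We know of no earlier determination of either minimax rate.

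**Borrowed techniques.** Hiding a direction by a random rotation is standard in oracle complexity. Our noise variance, which makes the proposal exact on the Gaussian background, is that of the semi-implicit scheme in Eberle (2014). The constructions use close coupling with isoperimetry (Dwivedi et al., 2019; Andrieu et al., 2024). They also use a split into core and tail modeled on Bakry et al. (2008).

## 3 METHOD

Let $\nu=e^{-\phi}$ be a probability density on $\mathbb R$ and put $v=\phi'$. For a unit vector $u\in\mathbb R^d$, write $x=tu+\xi$ with $\xi\perp u$, and define

$$\pi_u\propto e^{-V},\qquad V(x)=\phi(t)+\tfrac12\|\xi\|^2,\qquad g(x)=-\nabla V(x)=-v(t)u-\xi.$$

### 3.1 Classes of samplers

A **score-driven sampler** proposes $Y=X+W$ with $W\sim K(g(X),\cdot)$. The Markov kernel $K$ may depend on $d$ and $\phi$, but not on $u$. The transition kernel $P_u$ is $\pi_u$-reversible, measurable in $u$, and dominated by the proposal law away from the current state. The acceptance rule may depend on $u$.

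The sampler is **$B$-concentrated** if, for every $g$, the coordinates of $W$ are independent and

$$\mathbb E\exp\!\Big(\frac{d\,(W_i-\mathbb EW_i)^2}{B^2\sigma^2(g)}\Big)\le2\quad\text{for all }i,\qquad \sigma^2(g):=\mathbb E\|W\|^2\in(0,\infty).$$

A **tamer** uses $W=\frac\delta2\mathcal T(g)+\sqrt\delta Z$, where $Z\sim N(0,I_d)$ and $\mathcal T:\mathbb R^d\to\mathbb R^d$ is any measurable map. Every tamer is $2$-concentrated, even if $\delta$ depends on $g$. The Barker proposal with Gaussian noise has $|W_i|=\sqrt\delta|Z_i|$, so it is $B$-concentrated for an absolute $B$.

Let $\mathcal E_P(f)=\frac12\iint(f(x)-f(y))^2\pi(dx)P(x,dy)$ and $\operatorname{Gap}(P)=\inf_f\mathcal E_P(f)/\operatorname{Var}_\pi f$. We measure robustness and stationary speed by

$$\operatorname{Gap}_*=\inf_u\operatorname{Gap}(P_u),\qquad \operatorname{SJD}=\mathbb E\|X_1-X_0\|^2,$$

where $u$ is uniform on the sphere, $X_0\sim\pi_u$ and $X_1\sim P_u(X_0,\cdot)$.

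### 3.2 A radial tamer

Fix $\beta\in(0,1)$ and an integer $n\ge1$ with $(2n+1)\beta\ge1$. Put $R=8\sqrt d$. Let $\psi$ be the continuous function that vanishes on $[0,R]$ and satisfies $\psi'(r)=\min\{1,(r/R-1)^{n-1}\}$ for $r>R$. The kernel $P^\star$ is the Metropolis–Hastings correction of

$$Y=X+h\Big(1-\frac{\psi(\|g\|)}{\|g\|}\Big)g+\sqrt{h(2-h)}\,Z,\qquad h=c_*d^{-\beta},\tag{1}$$

where $c_*$ is a small constant. For $\beta\ge1/3$ we may take $n=1$, which truncates the score at norm $R$.

### 3.3 A ladder of step sizes

Let $P^{h}$ be the Metropolis–Hastings correction of $Y=X+hg+\sqrt{h(2-h)}Z$. Fix a large constant $b_1$ and then a small constant $h_0$. For $j\ge1$ put

$$b_{j+1}=b_j^{1/\sqrt\beta},\qquad h_j=b_j^{-1-\beta}.$$

Let $N$ be the first index with $b_{N+1}\ge40R$, so that $N=O(\log\log d)$. At each iteration, the **ladder sampler** applies one of $P^{h_0},\dots,P^{h_N},P^\star$, chosen uniformly. It needs one new gradient per iteration.

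## 4 THEORY

**Assumption 4.1** (Steep profile). *On an open interval $J$, $\phi(t)=t^2/2+U(t)$ with $U\in C^3$ convex, and $\phi=\infty$ elsewhere. The function $v=\phi'$ maps $J$ onto $\mathbb R$. For some $\beta\in(0,1)$ and $L\ge1$,*

$$U''\le L|v|^{2\beta}\ \text{ and }\ |U'''|\le LU''|v|^{2\beta-1}\quad\text{when }|v|\ge L,\qquad U''\ge v^{2\beta}/L\quad\text{when }v\ge L.$$

Under this assumption set $E_d=d^{1-\beta}$. This is the order of $\phi$ at the point where $v=\sqrt d$. We also treat the **planar singular profile** $\nu(t)\propto t^2e^{-t^2/2}$, for which we set $E_d=\log d$.

All statements hold for sufficiently large $d$. Constants may depend on $\phi$, $B$ and the fixed parameters of a named sampler. They never depend on $d$, on $u$, or on the choice of sampler within a class.

### 4.1 The hidden coordinate takes an untamed step

Draw $u$ uniformly, then $X\sim\pi_u$, then $W\sim K(g(X),\cdot)$. Put

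$$s=\langle u,W\rangle,\qquad a=\langle g,W\rangle,\qquad \ell=\|W\|.$$

**Lemma 4.2** (Hidden Euler step). *For every $K$ and every $\lambda>0$,*

$$\mathbb P\Big(\Big|s+\frac{a}{\|g\|^2}v(t)\Big|\ge\lambda\ \Big|\ t,g,W\Big)\le2\exp\Big(-\frac{(d-1)\lambda^2}{2\ell^2}\Big).$$

Whatever is done to the score, the hidden coordinate thus takes a noisy Euler step of size $a/\|g\|^2$.

### 4.2 Fast tamers have traps

**Theorem 4.3** (Robustness–efficiency tradeoff). *Under Assumption 4.1, or for the planar singular profile, every $B$-concentrated sampler satisfies*

$$\operatorname{SJD}\ge CE_d\quad\Longrightarrow\quad\operatorname{Gap}_*\le e^{-c\operatorname{SJD}}.$$

*Consequently, every such sampler has $\operatorname{Gap}_*\le C'E_d/d$.*

**Corollary 4.4** (The classical variance). *Suppose Assumption 4.1 holds with $\beta>1/3$, or the profile is planar singular. Let $\delta\asymp d^{-1/3}$. Then TamedMALA with a fixed taming scale and the Gaussian Barker proposal both have $\operatorname{Gap}_*\le\exp(-cd^{2/3})$.*

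### 4.3 A radial cap is optimal among tamers

**Theorem 4.5** (Matching tamer). *Under Assumption 4.1, if $c_*$ is small enough, then $P^\star$ has $\operatorname{Gap}_*\ge cd^{-\beta}$. Hence the supremum of $\operatorname{Gap}_*$ over all tamers is $\Theta(d^{-\beta})$.*

### 4.4 The unavoidable loss is $\log\log d$

**Theorem 4.6** (Arbitrary increment laws). *Under Assumption 4.1:*

*(a) Every score-driven sampler has $\operatorname{Gap}_*\le C/\log\log d$.*

*(b) For suitable constants $b_1,h_0,c_*$, the ladder sampler has $\operatorname{Gap}_*\ge c/\log\log d$.*

Both losses come from not knowing $u$. If $u$ is known, then $g$ determines $x$, and a tamer can propose from the unit Gaussian centered at the mode. By strong convexity, the ratio of $\pi_u$ to this proposal is bounded independently of $d$. The gap is then of order one.

**Proof overview.** Appendix A contains the proofs. For Theorem 4.3, reversibility forces long jumps to carry a Langevin-sized drift along the score. The same score vectors also occur at states with $v(t)\asymp\sqrt d$, where that drift cannot be reversed. For Theorem 4.6(a), leaving $\{v\ge b\}$ essentially requires $b^{-4}<\ell^2/d<b^{-\beta/2}$. There are order $\log\log d$ disjoint windows of this form, and the score does not reveal which one is needed.

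## 5 EXAMPLES

Table 1 lists consequences of Theorems 4.3 and 4.5. In the first five rows, Assumption 4.1 follows by differentiation.

Table 1: Best worst-orientation spectral gap over all tamers and step sizes.

| Hidden profile | $U(t)$, up to a constant | Optimal $\operatorname{Gap}_*$ |
|---|---|---|
| Quartic | $t^4$ | $\Theta(d^{-1/3})$ |
| Sextic | $t^6$ | $\Theta(d^{-2/5})$ |
| Even degree $k\ge4$ | $t^k$ | $\Theta(d^{-(k-2)/(2k-2)})$ |
| Poisson likelihood | $e^t$ | $\Theta(d^{-1/2})$ |
| Repulsive wall, $k>0$ | $(-t)^{-k}$ on $t<0$ | $\Theta(d^{-(k+2)/(2k+2)})$ |
| Planar singular | $-\log t^2$ | $O(d^{-1}\log d)$ |

The last row is the planar singular benchmark of Anonymous (2027), up to rotation. On it, no tamer can guarantee a gap more than a logarithmic factor above the random-walk scale $1/d$. In every other row, the ladder sampler has gap of order $1/\log\log d$.

## 6 DISCUSSION AND LIMITATIONS

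These results do not contradict the scaling theorem for TamedMALA, which concerns coordinate-aligned products in equilibrium. Our traps have very small stationary mass. They limit the spectral gap, but need not be seen in a finite run from a warm start.

The lower bounds do not cover proposals that use the position, the Hessian or the history of the chain, nor nonreversible methods. The constructions use the standard Gaussian background, and we claim no such rates for general targets. For the planar singular profile we prove only an upper bound on the gap.

## 7 CONCLUSION

One steep direction of unknown orientation is enough to limit every tamer. Under Assumption 4.1, the optimal relaxation time is of order $d^\beta$ for tamers and $\log\log d$ for general score-driven samplers. In this model a radial cap already achieves the best order available to taming, and randomizing the step size recovers the rest.

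## A PROOF DETAILS

### A.1 Notation and profile estimates

Write $\rho=\|\xi\|$ and $v=v(t)$. A subscript $y$ denotes the value at the proposed point. Since $\langle\xi,W\rangle=-a-vs$,

$$\rho_y^2-\rho^2=\ell^2-2a-2vs-s^2.\tag{2}$$

Let $\mathsf Q$ be the law of $(u,X,X+W)$ in Section 4.1. Let

$$\mathsf A=du\,\pi_u(dx)P_u(x,dy)\mathbf 1_{y\ne x}$$

be the measure of accepted moves. Then $\mathsf A\le\mathsf Q$, and $\mathsf A$ is symmetric in $(x,y)$. Under $\mathsf Q$, the variables $t\sim\nu$, $\rho^2\sim\chi^2_{d-1}$ and the uniform direction $g/\|g\|$ are independent.

Let $\tau_b\in J$ solve $v(\tau_b)=b$. Assumption 4.1 gives $1\le\phi''\le C(1+|v|)^{2\beta}$, and $d\tau_b/db\asymp b^{-2\beta}$ for large $b$. Integration gives $\phi(\tau_b)\asymp b^{2-2\beta}$. Together with strong convexity, this yields, for large $b$,

$$\tau_{2b}-\tau_b\asymp b^{1-2\beta},\quad |\tau_b|\le Cb^{1-\beta},\quad \nu([\tau_b,\tau_{2b}])\ge e^{-Cb^{2-2\beta}},\quad\nu(|t|>r)\le Ce^{-r^2/4}.\tag{3}$$

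The proof of Theorem 4.3 uses three properties of the profile.

- **(P1)** $\int(t^2+v^2)\,d\nu<\infty$.
- **(P2)** For each fixed $\alpha>0$, $\nu([\tau_{\alpha\sqrt d},\tau_{2\alpha\sqrt d}])\ge e^{-C_\alpha E_d}$.
- **(P3)** For $b,\lambda>0$, $\nu(J\cap[\tau_b+\lambda,\infty))\le e^{-b\lambda}\nu(J\cap[\tau_b,\infty))$ and $\nu((-\infty,\tau_{-b}-\lambda])\le e^{-b\lambda}$.

The upper curvature bound gives $\phi\ge c|v|^{2-2\beta}-C$, and (P1) follows. Property (P2) is contained in (3). Property (P3) follows by translating each set a distance $\lambda$ toward the mode.

All three also hold for the planar profile with $J=(-\infty,0)$. There $v=t-2/t$ increases from $-\infty$ to $\infty$ on $J$, and the probability in (P2) has order $d^{-3/2}$.

### A.2 Proof of Lemma 4.2

Given $t$, the law of $(u,g)$ is rotation invariant, and $\langle u,g\rangle=-v$. Hence, given $(t,g)$,

$$u=-\frac{v}{\|g\|^2}g+\frac{\rho}{\|g\|}\,\Theta,$$

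with $\Theta$ uniform on the unit sphere of $g^\perp$. The increment $W$ is conditionally independent of $\Theta$. Take the inner product with $W$. The claim follows from the spherical cap bound $\mathbb P(|\Theta_1|\ge r)\le2e^{-(d-1)r^2/2}$ in $\mathbb R^{d-1}$. ∎

### A.3 Proof of Theorem 4.3 and Corollary 4.4

Fix a small absolute constant $\eta>0$. In this subsection the constants in $O(\cdot)$ are absolute, while $c$ and $C$ may depend on $\eta$. Put $\mu(g)=\mathbb E[a\mid g]$. Call a proposal *regular* if

$$|\ell^2-\sigma^2|\le\eta^2\sigma^2,\qquad|a-\mu|\le\eta^2\sigma^2,\qquad\Big|s+\frac{av}{\|g\|^2}\Big|\le\frac{\eta^2\sigma^2}{\sqrt d}.\tag{4}$$

Condition on $(t,g)$ with $\|g\|^2\le2d$, and let $\bar W=W-\mathbb EW$. Then

$$\ell^2-\sigma^2=2\langle\mathbb EW,\bar W\rangle+\|\bar W\|^2-\mathbb E\|\bar W\|^2,\qquad a-\mu=\langle g,\bar W\rangle.$$

We apply the Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2). The first condition in (4) fails with probability at most $Ce^{-cd}$, and the second with probability at most $Ce^{-c\sigma^2}$. Lemma 4.2 handles the third, so

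$$\mathsf Q(\text{not regular}\mid t,g)\le Ce^{-c\min\{\sigma^2,d\}}.\tag{5}$$

Call a score $g$ *$\Lambda$-long* if

$$\big|\|g\|^2-d\big|\le\eta^2d/2,\qquad\Lambda/3\le\sigma^2\le(2+60\eta^2)\mu,\qquad\mu\le5d.$$

**Lemma A.1** (Speed forces drift). *If $\Lambda=\operatorname{SJD}\ge CE_d$, then $\mathsf Q(g\text{ is }\Lambda\text{-long})\ge1/d$.*

*Proof.* Let $\mathcal G$ be the event that both endpoints satisfy

$$|\rho^2-d|\le\eta^2d/4,\qquad |v|\le\eta\sqrt d/2,\qquad |t|\le\sqrt d.$$

By (P1) and Chebyshev's inequality, $\mathsf A(\mathcal G^c)\le C/d$. Also $\ell^2\le2(t^2+t_y^2+\rho^2+\rho_y^2)$ and $\mathbb E[\rho^2;\rho^2>2d]=o(1)$. Therefore $\int_{\mathcal G^c}\ell^2d\mathsf A\le C$.

On $\mathcal G$ we have $\ell^2\le9d$ and $|a|\le4d$. Thus $\Lambda\le10d$, and

$$\Lambda\le C+\Lambda/2+9d\,\mathsf A(\mathcal G,\ \ell^2\ge\Lambda/2).$$

The last event therefore has mass at least $4/d$. By symmetry, its part with $\rho_y\le\rho$ has mass at least $2/d$.

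If $\sigma^2<\Lambda/3$, then $\ell^2\ge\Lambda/2$ violates the first condition in (4). Together with (5), this shows that irregular moves contribute at most $Ce^{-c\Lambda}\le1/d$ to that part. So a mass of at least $1/d$ is regular, and there $\sigma^2\ge\Lambda/3$.

On this remaining event, (4) gives $|s|\le\eta(|a|+\ell^2)/\sqrt d$. By (2),

$$\ell^2-2a\le2|vs|+s^2\le14\eta^2(|a|+\ell^2).$$

Hence $a>0$ and $\ell^2\le(2+43\eta^2)a$. By (4), $g$ is $\Lambda$-long. ∎

**Lemma A.2** (Drift creates a trap). *If $\Lambda\ge CE_d$ and $\mathsf Q(g\text{ is }\Lambda\text{-long})\ge1/d$, then $\operatorname{Gap}_*\le e^{-c\Lambda}$.*

*Proof. Step 1: choose the scores.* Partition the long scores according to the integer parts $j$ of $\|g\|^2$ and $m$ of $\mu$. There are at most $6d^2$ cells, so some cell $\mathcal S$ has probability at least $d^{-4}$. Its value of $m$ satisfies $\Lambda/8\le m\le5d$.

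Let $q(z)$ be the fraction of the sphere $\{\|g\|^2=z\}$ that lies in $\mathcal S$. The density of $\|g\|^2=v^2+\rho^2$ is at most one, so $\int_j^{j+1}q\ge d^{-4}$.

*Step 2: choose the hidden coordinate.* Put

$$\lambda=\eta m/\sqrt d,\qquad t_\pm=\tau_{\pm\eta\sqrt d/10}.$$

Set $\kappa=1$ if $t_+-t_-\ge2.2\lambda$, and $\kappa=4$ otherwise. Let $I=[\tau_{\kappa\eta\sqrt d},\tau_{2\kappa\eta\sqrt d}]$. Properties (P2) and (P3) give $\tau_{8\eta\sqrt d}-t_+\le CE_d/\sqrt d$. If $\Lambda/E_d$ is large enough, it follows that

$$I\subset[t_+,\,t_++\lambda/10].\tag{6}$$

Choose an integer $i$ such that $I'=\{t\in I:i\le v^2<i+1\}$ has $\nu(I')\ge\nu(I)/d$. The trap is

$$A=\{(u,x):t\in I',\ g\in\mathcal S\}.$$

Put $z_0=j-i+1$. On $A$ we have $\rho^2\in[z_0-2,z_0]$, and this interval lies in $[(1-65\eta^2)d,\,d-3]$.

Let $f$ be the $\chi^2_{d-1}$ density. It is log-concave, and $(\log f)'(z)=(d-3-z)/(2z)$. This derivative lies in $[0,O(\eta^2)]$ on $[z_0-2,z_0]$ and exceeds $1/8$ on $[d/2,3d/4]$. Using (P2) and $E_d\ge\log d$, we obtain

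$$\mathsf Q(A)\ge\tfrac12\nu(I')d^{-4}f(z_0)\ge e^{-CE_d}f(z_0),\tag{7}$$

$$\mathsf Q\big(\rho^2\le z_0+O(\eta^2)m\big)\le2d\,f(z_0)e^{O(\eta^4)m},\qquad\mathsf Q(\rho^2\le d/2)\le d\,f(z_0)e^{-d/32}.\tag{8}$$

*Step 3: locate the proposals.* A regular proposal from $A$ satisfies

$$a=(1+O(\eta^2))m,\qquad \ell^2\le(2+O(\eta^2))m,\qquad s=-(1+O(\eta))\,vm/d.$$

With (2), this gives

$$0.9\kappa\lambda\le-s\le2.2\kappa\lambda,\qquad\rho_y^2\le z_0+O(\eta^2)m.\tag{9}$$

*Step 4: bound the accepted mass.* By symmetry of $\mathsf A$, the accepted mass of these proposals is at most the $\mathsf Q$-mass of their reversals.

Suppose $\kappa=4$. Then (6) and (9) give $t_y\le t_--\lambda$. By (P3), (8) and the independence of $t$ and $\rho$, the reversals have mass at most

$$2d\,f(z_0)\exp\big(O(\eta^4)m-\eta^2m/10\big).$$

Suppose $\kappa=1$. Then $t_y\in[t_-,t_+]$, so $|v_y|\le\eta\sqrt d/10$. Endpoints with $\rho_y^2\le d/2$ are covered by (8). For the other endpoints, the value of $a$ for the reversed move is

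$$a_y=\langle g_y,-W\rangle=-a+(\ell^2-s^2)+s(v_y-v).$$

Thus $|a_y|\le1.1m$, and $|a_yv_y|/\|g_y\|^2\le0.22\lambda$. But the reversed move has hidden increment $-s\ge0.9\lambda$. Its residual in Lemma 4.2 is therefore at least $0.6\lambda$, while $\ell^2\le3m$. That lemma and (8) bound the mass of these reversals by

$$4d\,f(z_0)\exp\big(O(\eta^4)m-\eta^2m/20\big).$$

For small $\eta$, the $\eta^2$ term dominates in both cases. Divide by (7), and use (5) for the irregular proposals. If $\Lambda/E_d$ is large enough, we get

$$\mathsf A\big((u,x)\in A\big)\le e^{-c\Lambda}\,\mathsf Q(A).$$

So for some $u$, the section $A_u$ has positive mass, and the mean probability of moving from it is at most $e^{-c\Lambda}$. Also $\pi_u(A_u)\le\nu(I)\le1/2$. Testing with the indicator of $A_u$ gives $\operatorname{Gap}(P_u)\le2e^{-c\Lambda}$. Decrease $c$ to absorb the factor $2$. ∎

The two lemmas prove the implication in Theorem 4.3. Testing the gap with $d-1$ orthonormal coordinates of $\xi$ gives $\operatorname{SJD}\ge2(d-1)\operatorname{Gap}_*$. Hence either $\operatorname{Gap}_*\le CE_d/d$, or $\operatorname{Gap}_*\le e^{-cCE_d}\le1/d$ for large $C$. This proves the theorem.

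For Corollary 4.4, with $\mathsf Q$-probability tending to one, $\|g\|^2=(1+o(1))d$ and $\max_i|g_i|\le\log d$. On this event both samplers have $\mathbb EW_i=(1+o(1))\delta g_i/2$, uniformly in $i$. For Barker this follows from $\mathbb EW_i=\mathbb E[\sqrt\delta Z_i\tanh(\sqrt\delta Z_ig_i/2)]$. Thus $\mu\sim\delta d/2$ and $\sigma^2\sim\delta d$. Apply Lemma A.2 with $\Lambda=\delta d\gg E_d$. ∎

### A.4 Proof of Theorem 4.6(a)

Put $\omega=\ell^2/d$. Under a reference law $\mathbb P_0$, let $g$ be isotropic with $\|g\|^2\sim\chi^2_{d-1}$, and let $W\sim K(g,\cdot)$. We claim that, uniformly for $\log d\le b\le d^{1/100}$,

$$\operatorname{Gap}_*\le2\,\mathbb P_0\big(b^{-4}<\omega<b^{-\beta/2}\big)+Cb^{-1/2}.\tag{10}$$

Let $p_b=\nu(v\ge b)$, so that $e^{-Cb^{2-2\beta}}\le p_b\le1/2$. Test with the indicator of $\{v\ge b\}$ and average over $u$. This gives

$$\operatorname{Gap}_*\le2\,\mathsf A(v\ge b>v_y)/p_b.$$

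Among moves with $v\ge b$, each of the following sets has mass $O(b^{-1/2}p_b)$ and can be discarded.

1. Moves with $v>2b$, by (3) and (P3).
2. Moves with $|\rho^2-d|>d^{3/5}$ at either endpoint. Their mass is at most $Ce^{-cd^{1/5}}$.
3. Moves with $|t_y|>b^{1-3\beta/4}$. By symmetry and (3), their mass is at most $C\exp(-b^{2-3\beta/2}/4)$.
4. Moves whose residual in Lemma 4.2 exceeds $\sqrt{b\omega}$. Their mass is at most $2e^{-b/4}p_b$.

On the remaining moves, (3) gives $|s|\le2b^{1-3\beta/4}$. Equation (2) then gives $2a=\ell^2+O(d^{3/5})$, and hence

$$s=-(1+o(1))\frac{v\omega}2+O(bd^{-2/5})+O(\sqrt{b\omega}).$$

If $\omega\ge b^{-\beta/2}$, this forces $|s|\ge b^{1-\beta/2}/3$, which is a contradiction.

If $\omega\le b^{-4}$, then $|s|\le Cb^{-3/2}$. An exit then requires $t\in[\tau_b,\tau_b+Cb^{-3/2}]$, which has mass at most $Cb^{-3/2}e^{-\phi(\tau_b)}$. Since $\tau_{2b}-\tau_b\ge1/b$, we have $p_b\ge e^{-2}e^{-\phi(\tau_b)}/b$. These exits therefore also have mass $O(b^{-1/2}p_b)$.

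The other exits have $\omega$ in the window of (10). Given $t$ with $v\in[b,2b]$, the score is isotropic with $\|g\|^2\sim v^2+\chi^2_{d-1}$. The $\chi^2_{d-1}$ density is unimodal with maximum $O(d^{-1/2})$. So the conditional law of $(g,W)$ is within $O(b^2/\sqrt d)=O(b^{-1/2})$ of $\mathbb P_0$ in total variation. This proves (10).

Start from $b=\log d$ and iterate $b\mapsto b^{8/\beta}$. This produces at least $c\log\log d$ levels below $d^{1/100}$, and their windows are disjoint. One window has $\mathbb P_0$-probability at most $C/\log\log d$, and (10) at that level finishes the proof. ∎

### A.5 A criterion for a spectral gap

From now on Assumption 4.1 holds, $u$ is fixed, and $\pi=\pi_u$.

**Lemma A.3** (Core and descent). *Let $P_0,\dots,P_k$ be $\pi$-reversible, let $\mathcal C$ be convex with positive mass, and let $0<\lambda\le1$. Suppose that:*

*(i) $\|P_0(x,\cdot)-P_0(x',\cdot)\|_{\rm TV}\le1/2$ whenever $x,x'\in\mathcal C$ and $\|x-x'\|\le\lambda$.*

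*(ii) Some kernel $D\le\sum_jP_j$ has mass at least $1/5$ from every $x\notin\mathcal C$ with $\pi(x)>0$, and $\int_{\mathcal C^c}\pi(dx)D(x,\cdot)\le\pi/20$.*

*Then $\operatorname{Var}_\pi f\le C\lambda^{-2}\sum_j\mathcal E_{P_j}(f)$ for an absolute constant $C$.*

*Proof.* We use the isoperimetric inequality of Cousins & Vempala (2014). For a $1$-strongly log-concave probability measure $\bar\pi$ and a measurable partition $S_1,S_2,S_3$, it gives

$$\bar\pi(S_3)\ge c\operatorname{dist}(S_1,S_2)\,\bar\pi(S_1)\bar\pi(S_2)$$

with $c$ absolute. We apply it to $\bar\pi=\pi(\cdot\mid\mathcal C)$.

Given a set $S$, let $S_3$ consist of the points of $\mathcal C$ from which $P_0$ crosses between $S$ and $S^c$ with probability at least $1/4$. By (i), the remaining parts of $\mathcal C\cap S$ and $\mathcal C\setminus S$ are at distance at least $\lambda$. Hence

$$\int_SP_0(x,S^c)\,\pi(dx)\ge\pi(S_3)/8\ge c\lambda\min\{\pi(\mathcal C\cap S),\pi(\mathcal C\setminus S)\}.$$

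Shift $f$ to have median zero under $\bar\pi$, and write $\mathcal E=\sum_j\mathcal E_{P_j}(f)$. Integrate the last inequality over the level sets of $f|f|$ and apply Cauchy–Schwarz:

$$\int_{\mathcal C}f^2d\pi\le C\lambda^{-1}\sqrt{\mathcal E\,\pi(f^2)}\le\tfrac14\pi(f^2)+C'\lambda^{-2}\mathcal E.$$

Next integrate $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ against $\pi(dx)D(x,dy)$ over $x\notin\mathcal C$. By (ii),

$$\int_{\mathcal C^c}f^2d\pi\le20\,\mathcal E+\tfrac12\pi(f^2).$$

Adding the two bounds proves the lemma. ∎

### A.6 The Hastings ratio

Let $G=\nabla V$. Split it as $G=F+e$, where $e=\psi(\|G\|)G/\|G\|$ for $P^\star$ and $e=0$ for $P^h$. With $\varepsilon^2=h(2-h)$, the increment is $W=-hF+\varepsilon Z$. The negative log Hastings ratio $\Delta$ satisfies

$$(2-h)\Delta=(2-h)(V_y-V)-\langle W,F+F_y\rangle+\tfrac h2\big(\|F_y\|^2-\|F\|^2\big).\tag{11}$$

We have $\|F\|^2=\|G\|^2-2\|F\|\|e\|-\|e\|^2$. Also $\|G\|^2-2V=v^2-2\phi$, which has derivative $2vU''$ in $t$. Finally,

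$$2(V_y-V)-\langle W,G+G_y\rangle=\int_t^{t_y}(t+t_y-2r)U''(r)\,dr.$$

Substituting these into (11) gives

$$(2-h)\Delta=H+\varepsilon\langle Z,e\rangle+\tfrac h2\big(\|e\|^2-\|e_y\|^2\big)+\langle W,e_y\rangle-h\|F_y\|\|e_y\|,\tag{12}$$

where

$$H=\int_t^{t_y}\big(t+t_y-2r+hv(r)\big)U''(r)\,dr.$$

Put $\Omega=|U'(t_y)-U'(t)|$.

**Lemma A.4** (Stable downhill steps). *Suppose $|v|$ is large enough and $h|v|^{2\beta}$ is small enough, in terms of $\phi$ only. If $sv\le0$ and $|s|\le2h|v|$, then the step stays in $J$, and $|v(r)-v|\le|v|/8$ along it. Moreover, $\Omega\le|v|/8$ and $H\le-h|v|\Omega/4$.*

*Proof.* As long as $|v(r)-v|\le|v|/8$, we have $\phi''\le C|v|^{2\beta}$. So $v(r)$ changes by at most $Ch|v|^{2\beta+1}<|v|/8$. By continuity the bound holds along the whole step, and it also bounds $\Omega$.

The hypothesis on $U'''$ and Grönwall's inequality give $\max U''\le2\min U''$ on the step. Since $t+t_y-2r$ integrates to zero,

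$$\Big|\int_t^{t_y}(t+t_y-2r)U''\,dr\Big|\le\frac{s^2}4(\max U''-\min U'')\le\frac{|s|\Omega}4\le\frac{h|v|\Omega}2.$$

The remaining part of $H$ is at most $-\frac78h|v|\Omega$. ∎

### A.7 Proof of Theorem 4.5

We verify Lemma A.3 for the single kernel $P^\star$, with

$$\mathcal C=\{|v|\le40R,\ \rho\le40R\}.$$

In the estimates below, $C$ and the constants in $O(\cdot)$ do not depend on $c_*$. Since $\beta<1$, we have $hR^2\to\infty$ and $\varepsilon=o(hR)$. The map $G\mapsto F$ is $1$-Lipschitz, and $\min\{\|G\|,R\}\le\|F\|\le2R$. Write $F=\theta G$ with $0<\theta\le1$.

Let $Z_1$ and $Z_2$ be the components of $Z$ along $u$ and $\xi/\rho$. If $\rho=0$, use any unit vector orthogonal to $u$. The event

$$\mathcal Z=\{|Z_1|\le3,\ |Z_2|\le3,\ \|Z\|^2\le2d\}$$

has probability at least $0.99$. On it, $\rho_y\ge(1-h\theta)\rho-3\varepsilon$, and

$$|s|+(\rho-\rho_y)_+\le3hR,\qquad\|W\|^2\le hR^2/4,\qquad|\langle Z,G\rangle|\le5\|G\|.\tag{13}$$

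On $\{|v|\le42R\}$ we have $\phi''\le Cd^\beta$. Hence, for small $c_*$:

> $(\ast)$ A step of length at most $3hR$ from a point with $|v|\le40R$ stays in $J$ and changes $v$ by at most $O(c_*)R\le R$.

**Acceptance on the core.** Let $x\in\mathcal C$ and assume $\mathcal Z$. Considering $\|G\|\le R$ and $\|G\|>R$ separately gives

$$\langle W,G\rangle\le(5\varepsilon-h\|F\|)\|G\|\le13.$$

Therefore

$$\langle W,G_y\rangle=\langle W,G\rangle+\|W\|^2+|s|\Omega\le hR^2/2.$$

If $e_y\ne0$, then $\|G_y\|\ge\|F_y\|\ge R$. So the last two terms of (12) sum to at most $-hR\|e_y\|/2$.

By (13), $\|G\|\le\|G_y\|+3hR+\Omega$. It follows that

$$\|e\|\le\|e_y\|+\Gamma+\Omega,\qquad\Gamma:=\psi(\|G_y\|+3hR)-\psi(\|G_y\|)\le3hR.$$

Also $5\varepsilon+h(\Gamma+\Omega)\le hR/4$. Substitution in (12) yields

$$(2-h)\Delta\le\big[H+5\varepsilon\Omega+h\Omega^2\big]+\big[5\varepsilon\Gamma+h\Gamma^2-hR\|e_y\|/4\big].$$

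Consider the first bracket.

- If $h\theta|v|\ge40\varepsilon$, then Lemma A.4 applies. Both $5\varepsilon$ and $h\Omega$ are at most $h|v|/8$, so the bracket is nonpositive.
- Otherwise $h|v|+|s|=O(\varepsilon)$, because $\theta\ge1/57$ on $\mathcal C$. Then $|H|$ and $\varepsilon\Omega$ are $O(\varepsilon^2d^\beta)=O(c_*)$, and so is the bracket.

Consider the second bracket.

- If $\|G_y\|\ge R+3hR$, the inequality $\psi(R+2r)\le2^n\psi(R+r)$ gives $\Gamma\le2^n\|e_y\|$. Since $5\varepsilon+h\Gamma=o(hR)$, the bracket is nonpositive.
- Otherwise $\Gamma\le R(6h)^n$. By the choice of $n$, $h\Gamma^2=O(h^{2n+1}d)=O(c_*)$, so the bracket is at most $O(\sqrt{c_*})$.

For small $c_*$, the acceptance probability is therefore at least $0.9$ throughout $\mathcal C$. The proposal mean is $2$-Lipschitz on $\mathcal C$. Two points of $\mathcal C$ within distance $\varepsilon/4$ thus have proposals within $1/4$ in total variation, and transitions within $0.45$. This proves (i) with $\lambda=\varepsilon/4$.

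**Descent outside the core.** Let $x\notin\mathcal C$. With probability at least $1/5$, the event $\mathcal Z$ holds together with $vZ_1\le0$ and $Z_2\le0$. On this event $sv\le0$, $|s|\ge h\theta|v|$, and

$$\tfrac12(\rho_y^2-\rho^2)\le-h\theta\rho^2+hR^2.$$

- If $|v|\ge\rho$, then $|v|>40R$ and $|s|\ge hR/\sqrt2$. By $(\ast)$, $|v(r)|\ge39R$ along the step. So $\phi$ falls by at least $27hR^2$.
- If $\rho>|v|$, then $h\theta\rho^2\ge hR\rho/\sqrt2\ge28hR^2$. By $(\ast)$, $\phi$ rises by at most $3hR^2$.

In both cases $V_y-V\le-24hR^2$.

Next, $-\langle W,F\rangle\le5hR^2$. Since $\langle W,\xi_y\rangle\ge\rho_y(\rho_y-\rho)$, (13) also gives

$$-\langle W,F_y\rangle\le\|F_y\|\big(|s|+(\rho-\rho_y)_+\big)\le6hR^2.$$

The last term of (11) is at most $2hR^2$. Hence $\Delta\le-hR^2$.

Let $D^\star$ be the proposal kernel restricted to this event. All its moves are accepted. The proposal density $k$ satisfies $\pi(x)k(x,y)=e^{\Delta}\pi(y)k(y,x)$, so

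$$\int_{\mathcal C^c}\pi(dx)D^\star(x,\cdot)\le e^{-hR^2}\pi.\tag{14}$$

This proves (ii). Lemma A.3 now gives $\operatorname{Gap}(P^\star)\ge c\varepsilon^2\ge c\,c_*d^{-\beta}$. ∎

### A.8 Proof of Theorem 4.6(b)

We apply Lemma A.3 to $P^{h_0},\dots,P^{h_N},P^\star$, with $\mathcal C=\{|v|\le b_1\}$. For $P^h$, equation (12) reads $(2-h)\Delta=H$. So $\Delta$ depends only on $(t,Z_1)$.

As $h_0\to0$, $H\to0$ uniformly over $|v|\le b_1$ and $|Z_1|\le3$. For a small constant $h_0$, the acceptance probability on $\mathcal C$ is therefore at least $0.9$, and the proposal mean is $2$-Lipschitz there. As before, (i) holds, now with $\lambda$ independent of $d$.

For (ii), first let $b_j<|v|\le b_{j+1}$ with $1\le j\le N$. Define $D$ as the proposal of $P^{h_j}$ restricted to $|Z_1|\le3$. The ladder satisfies

$$h_jv^2\ge b_j^{1-\beta},\qquad h_jb_{j+1}^{2\beta}=b_j^{-(1-\sqrt\beta)^2}.$$

For large $b_1$, the first quantity is large and the second is small, uniformly in $j$. Thus $sv<0$ and $h_j|v|/2\le|s|\le2h_j|v|$. By Lemma A.4, every such proposal is accepted and lowers $\phi$ by at least $b_j^{1-\beta}/4$.

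For fixed $Z_1$, the map $t\mapsto t_y$ has derivative $1-h_j\phi''\in[1/2,1]$ on the interval $\{|v|\le b_{j+1}\}$. The background moves independently and preserves its Gaussian law. A change of variables therefore bounds the inflow from the $j$th band by

$$2\exp(-b_j^{1-\beta}/4)\,\pi.$$

For large $b_1$, these bounds sum to at most $\pi/40$.

For $|v|>b_{N+1}\ge40R$, take $D=D^\star$. By (14), the inflow from this region is also at most $\pi/40$. This proves (ii).

The Dirichlet form of the ladder sampler is the average of the $N+2$ component forms. Lemma A.3 gives

$$\operatorname{Gap}_*\ge\frac{c}{N+2}\ge\frac{c'}{\log\log d}.\qquad∎$$
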